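# Online Estimation from Quantum Outcomes: Optimal Rates without Dimension Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential weights learns a conditional density from a finite class $\mathcal F$ with cumulative squared Hellinger error $O(\log|\mathcal F|)$, however the covariates are chosen. Suppose that each outcome is instead one copy of a mixed quantum state. Measuring outcomes on arrival can then lose almost all of their information, while measuring them later damages data that future rounds need. We show that the classical rate survives.

1. *Online estimation.* A learner with quantum memory attains cumulative infidelity $O(\log(|\mathcal F|/\delta))$ with probability $1-\delta$ under adaptively chosen covariates. This rate is optimal and does not depend on the dimension or the horizon. Misspecification costs only a constant multiple of the error of the best model.
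2. *Decision making.* For any learning task with a finite model class and adaptively chosen experiments, a Decision-Estimation Coefficient determines the number of quantum outcomes required, up to a factor $\log|\mathcal F|$ and a constant change in the risk.

The proof uses a Rényi-type potential with a dichotomy: either a weak measurement of the memory lowers it, or the next outcome lowers it by enough to pay for the next prediction.

## 1 Introduction

Consider an estimation problem given by a covariate space $\mathcal X$, a dimension $d$, and a class $\mathcal F=\{f_1,\dots,f_m\}$ of maps from $\mathcal X$ to density matrices on $\mathbb C^d$. For $t=1,\dots,T$, the learner is told a classical covariate $x_t$ and handed *one copy* of the state $f^\star(x_t)$, where $f^\star\in\mathcal F$ is unknown. Error is measured by the quantum squared Hellinger distance
$$
D(\rho,\sigma)=\tfrac12\big\|\sqrt\rho-\sqrt\sigma\big\|_2^2=1-\operatorname{Tr}\big(\sqrt\rho\sqrt\sigma\big),
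$$
which is within a factor of two of the infidelity. Examples include:

- Conditional density estimation, where all the states are diagonal.
- Learning a quantum channel, where $x$ describes an input and $f(x)$ is the output (Chung and Lin, 2021; Fanizza et al., 2024).
- Approximate state discrimination, where $\mathcal X$ is a single point.

For diagonal states, exponential weights produces an estimator before each $x_t$ is revealed, and its errors sum to $O(\log m)$ even when the covariates are adversarial (Yang and Barron, 1999; Foster et al., 2021). This *online* guarantee underlies general algorithms for contextual bandits and reinforcement learning (Foster and Rakhlin, 2020; Foster et al., 2021, 2023).

For general states, prior work treats the *offline* problem, in which the learner collects all the data and produces one estimate. Chung and Lin (2021) reach average trace distance $\varepsilon$ from $O(\varepsilon^{-2}\log^3m\,\log(m/\delta))$ i.i.d. examples, against a lower bound of $\widetilde\Omega(\varepsilon^{-2}\log m)$. Fanizza et al. (2024) handle any fixed design with $\widetilde O(\varepsilon^{-5}\log^2m\log d)$ examples. For identical copies, Bădescu and O'Donnell (2021) ask whether a single power of $\log m$ suffices, and the shadow tomography algorithm of Grewal et al. (2026) gives $O(\varepsilon^{-2}\log m\log(m/\delta))$.

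The online problem has a further obstacle. A learner that measures each outcome on arrival can incur error $\Omega(\sqrt m)$ (Proposition 3.2), so outcomes must be stored. But every estimate requires classical information about the stored outcomes, and extracting it disturbs them. A damaged outcome cannot be replaced, since its covariate may never recur. We therefore ask:

*Can online estimation from quantum outcomes attain the classical rate $O(\log m)$, in every dimension and for every horizon?*

### 1.1 The Protocol: Online Estimation from Quantum Outcomes

We allow nature to send arbitrary states, so that the class may be misspecified.

> **Protocol 1.** For $t=1,\dots,T$:
> 1. The learner may measure its memory, and announces a distribution $p_t$ over $\mathcal F$.
> 2. Having seen $p_1,\dots,p_t$, nature chooses a covariate $x_t$ and a state $\sigma_t$.
> 3. The learner receives $x_t$ and a new register in the state $\sigma_t$.

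The errors of the learner and of the best model are
$$
\mathbf{Est}(T)=\sum_{t=1}^T\mathbb E_{f\sim p_t}D(f(x_t),\sigma_t),\qquad
\mathbf{Opt}(T)=\min_{f\in\mathcal F}\sum_{t=1}^TD(f(x_t),\sigma_t).
$$
The problem is *well-specified* if $\sigma_t=f^\star(x_t)$ for a fixed $f^\star\in\mathcal F$. The learner is never given a description of $\sigma_t$, and cannot evaluate its own loss.

### 1.2 Contributions

**Statistical complexity.** We answer the question affirmatively. Theorem 3.1 gives a learner with
$$
\mathbf{Est}(T)\le O\big(\mathbf{Opt}(T)+\log(m/\delta)\big)
$$
with probability $1-\delta$. It requires no assumption on ranks, spectra, or the separation between models. To our knowledge, no bound that is polylogarithmic in $m$ and independent of $d$ and $T$ was known for mixed states. Proposition 3.2 shows that the rate is optimal and that quantum memory is needed to attain it. Guarantees for infinite classes and for offline estimation follow as corollaries.

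**Implications for interactive decision making.** We extend the theory of the Decision-Estimation Coefficient to experiments that return quantum states. Theorem 4.1 bounds the minimax risk of an arbitrary task from both sides. We also obtain regret bounds, including $O(\sqrt{KT\log m})$ for $K$-armed contextual bandits whose reward is any Lipschitz function of the returned state (Theorem 4.3).

All of our results are information-theoretic. We make no claim of computational efficiency.

## 2 Preliminaries

**The loss.** The loss $D$ takes values in $[0,1]$. It is convex in each argument, because the square root is operator concave. Since $\sqrt D$ is a metric,
$$
D(\rho_0,\rho_k)\le k\sum_{l=1}^kD(\rho_{l-1},\rho_l).\tag{1}
$$
With $\mathrm{Fid}(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, we have the standard comparisons (see Audenaert et al., 2008)
$$
D\le1-\mathrm{Fid}\le2D,\qquad \big(\tfrac12\|\rho-\sigma\|_1\big)^2\le 2D(\rho,\sigma).\tag{2}
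$$

**Learners and nature.** A measurement is a finite family of matrices $K_y$ with $\sum_yK_y^\dagger K_y=I$. Result $y$ takes the memory state $\varrho$ to the unnormalized state $K_y\varrho K_y^\dagger$, whose trace is the probability of $y$. The matrices may be rectangular, which allows ancillas. The learner's *record* consists of all the classical data it has seen or produced, and determines its next operation. Nature is classical, may use private randomness, and prepares each register afresh.

**Additional notation.** We write $\|\cdot\|_p$ for Schatten norms, $\preceq$ for the semidefinite order, and $\Delta(\cdot)$ for the set of distributions on a set. A *tuple* is a list $A=(A_1,\dots,A_m)$ of positive semidefinite matrices on a common space. Operations on tuples act entrywise.

**Organization.** Section 3 treats estimation and Section 4 treats decision making. Section 5 lists open problems. Further related work and all proofs appear in the appendix.

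## 3 Statistical Complexity of Online Estimation from Quantum Outcomes

### 3.1 Minimax Rates

**Theorem 3.1 (Main upper bound).** *For every class $\mathcal F$ of size $m$ and every horizon $T$, there is a learner for Protocol 1 with the following property. For every strategy of nature and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathbf{Est}(T)\le228\,\big(\mathbf{Opt}(T)+\log(2m^2/\delta)\big).
$$
*In the well-specified case, $\mathbb E[\mathbf{Est}(T)]\le\beta:=228\log(6m^2)$.*

The first two parts of the next result show that both logarithms are necessary. The third adapts the Pauli construction of Huang et al. (2021) and Chen et al. (2021). It shows that running a classical algorithm on measured outcomes cannot prove Theorem 3.1.

**Proposition 3.2 (Lower bounds).** *For each integer $k\ge1$ there are well-specified problems with the following properties.*

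1. *$m=2^k$, and every learner has $\mathbb E[\mathbf{Est}(T)]\ge\frac12\min\{T,k\}$ for some $f^\star$.*
2. *$m=2$, and if $T\ge k$, every learner has $\mathbb P(\mathbf{Est}(T)\ge k/4)\ge2^{-k-1}$ for some $f^\star$.*
3. *$m=4^k-1$, and every learner that measures each register on arrival and keeps only classical data has $\mathbb E[\mathbf{Est}(T)]\ge\frac1{50}\min\{T,\sqrt m\}$ for some $f^\star$.*

### 3.2 Algorithm and Overview of the Proof

**Reduction to prediction.** We first study a *prediction game*. In round $t$, nature chooses $(x_t,\sigma_t)$ based on the earlier predictions. The predictor sees $x_t$, measures the first $t-1$ registers, names an index $j_t\in[m]$, and then receives $\sigma_t$. Let
$$
\widehat L_i=\sum_{t=1}^TD\big(f_i(x_t),f_{j_t}(x_t)\big),\qquad L_i=\sum_{t=1}^TD\big(f_i(x_t),\sigma_t\big).
$$

**Theorem 3.3 (Exponential moment bound).** *There is a predictor such that, for every strategy of nature,*
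$$
\sum_{i=1}^m\mathbb E\exp\big(\widehat L_i/25-L_i\big)\le2m^2 .
$$

The states $f_{j_t}(x_t)$ have known descriptions, so they can serve as labels for a classical online learner. This step is the surrogate-label reduction of Foster et al. (2024, Section 3.3), and it yields Theorem 3.1. The main work is to prove Theorem 3.3.

**The potential.** Think of $A_i$ as the unnormalized memory state under model $i$, multiplied by the exponential of the error accumulated against that model. Define
$$
\Psi(A)=\max_{\tau}\Big(\sum_{i=1}^m\big\|\tau^{1/4}A_i^{1/2}\big\|_{4/3}\Big)^2,
$$
where $\tau$ ranges over density matrices. Initially $\Psi=m^2$, and $\Psi(A)\ge\sum_i\operatorname{Tr}A_i$ always holds. It therefore suffices to keep the sum of $\Psi$ over all records from growing.

A *certificate* for $A$ is a list of pairs $(C_i,Y_i)$ such that
$$
\begin{pmatrix}C_i&a_i\\ a_i^\dagger&Y_i\end{pmatrix}\succeq0\quad\text{for some matrices }a_i\text{ with }a_ia_i^\dagger=A_i.
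$$
Lemma B.2 shows that every certificate gives the bound $\Psi(A)\le\|\sum_iC_i\|_2\sum_i\|Y_i\|_2$. It also shows that when $\Psi(A)=1$ there is a *balanced* certificate, meaning that
$$
S:=\sum_iC_i\ \text{ has }\|S\|_2=1,\qquad\text{and}\qquad\mu_i:=\|Y_i\|_2=\operatorname{Tr}(C_iS).
$$
Fix one balanced certificate for each such tuple. The numbers $\operatorname{Tr}(C_iC_j)$ form a symmetric distribution on pairs of models, with marginal $\mu$. The following condition says, up to a small slack, that the associated Markov chain has spectral gap at least $1/3$.

**Definition.** A tuple $A$ is *$\xi$-mixing* if $A=0$, or if the balanced certificate of $A/\Psi(A)$ satisfies
$$
\Big\|\sum_i\theta_iC_i\Big\|_2^2\le\frac23\sum_i\mu_i\theta_i^2+\xi
\qquad\text{for all }\theta\in[-2,2]^m\text{ with }\sum_i\mu_i\theta_i=0 .
$$

**The dichotomy.** If mixing fails, the memory holds good information about some function $\theta$ of the model. Reading a little of it lowers the potential, even after accounting for the disturbance.

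**Lemma 3.4 (Measuring the memory).** *For each $\xi\in(0,1)$ there is $c(\xi)\in(0,1)$ such that every tuple $A$ that is not $\xi$-mixing admits a measurement with Hermitian operators $K_+,K_-$ and*
$$
\Psi(K_+AK_+)+\Psi(K_-AK_-)\le(1-c(\xi))\,\Psi(A).
$$

If mixing holds, then merely storing the next outcome pays for the next prediction. In the following lemma, $\omega$ indexes the possible strategies of nature.

**Lemma 3.5 (Storing an outcome).** *Let $A_i=\sum_\omega A_{i\omega}$ be finite sums of positive semidefinite matrices, and let $\rho_1,\dots,\rho_m$ and $(\sigma_\omega)$ be states. For $j\in[m]$, put*
$$
A^{(j)}_i=\sum_\omega e^{D(\rho_i,\rho_j)/25-D(\rho_i,\sigma_\omega)}\,A_{i\omega}\otimes\sigma_\omega .
$$
*Then $\Psi(A^{(j)})\le2\Psi(A)$ for every $j$. If $A\neq 0$ is $\xi$-mixing and $j$ minimizes $\sum_i\mu_iD(\rho_i,\rho_j)$, then $\Psi(A^{(j)})\le(1+m\xi)\Psi(A)$.*

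In the well-specified case, these lemmas give an explicit learner.

> **Algorithm 1** (parameters: a small $\xi$ and a large $k$). Set $A_i=1$ for all $i$. For $t=1,\dots,T$:
> 1. Announce $p_t(i)\propto\exp\big(-\sum_{s<t}D(f_i(x_s),f_{j_s}(x_s))\big)$. Receive $x_t$ and set $\rho_i=f_i(x_t)$.
> 2. While $A$ is not $\xi$-mixing, and at most $k$ times, apply the measurement of Lemma 3.4 to the first $t-1$ registers. On result $\pm$, set $A\leftarrow K_\pm AK_\pm$.
> 3. Let $j_t$ minimize $\sum_i\mu_iD(\rho_i,\rho_j)$.
> 4. Store the new register and set $A_i\leftarrow e^{D(\rho_i,\rho_{j_t})/25}A_i\otimes\rho_i$.

Under misspecification, we run the same scheme against a prior over nature's strategies and then remove the prior by the minimax theorem.

### 3.3 Infinite Classes and Offline Estimation

For a possibly infinite class $\mathcal F$, let $N(\varepsilon,T)$ be its sequential covering number. This is the least size of a set of state-valued maps $g$ on covariate sequences such that, for every $f\in\mathcal F$ and $x_{1:T}$, some $g$ in the set has $\sum_tD(g(x_{1:t}),f(x_t))\le T\varepsilon^2$.

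**Corollary 3.6 (Infinite classes).** *For every $\varepsilon>0$ there is a learner, whose estimators may lie outside $\mathcal F$, that with probability at least $1-\delta$ has*
$$
\mathbf{Est}(T)\le O\big(\mathbf{Opt}(T)+T\varepsilon^2+\log(2N(\varepsilon,T)/\delta)\big).
$$

**Corollary 3.7 (Offline estimation).** *Suppose that the $x_t$ are i.i.d. and $\sigma_t=\sigma(x_t)$ for an arbitrary map $\sigma$. Let $R(f)=\mathbb E_xD(f(x),\sigma(x))$. There is an estimator $\hat f\in\mathcal F$ such that, with probability at least $1-3\delta$,*
$$
R(\hat f)\le612\Big(\min_{f\in\mathcal F}R(f)+\frac{\log(2m^2/\delta)}T\Big).
$$

By (2), $O(\varepsilon^{-2}\log(m/\delta))$ examples therefore suffice in the well-specified model of Chung and Lin (2021). This is the bound they obtained for pure outputs.

## 4 Application to Interactive Decision Making

Let $\Pi$ be a finite set of experiments and let $\mathcal M$ be a class of $m$ maps from $\Pi$ to states. In each round the learner selects $\pi_t\in\Pi$ and receives one copy of $M^\star(\pi_t)$, where $M^\star\in\mathcal M$ is unknown. With diagonal states, this is the observation model of Foster et al. (2021).

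### 4.1 Sample Complexity of Adaptive Experiments

After $T$ rounds the learner returns an answer $z$ from a finite set $\mathcal Z$ and suffers a loss $\ell(M^\star,z)\in[0,1]$. Let $\mathbf{Risk}(T)$ be the minimax expected loss over learners with quantum memory. Following Foster et al. (2023), define the constrained Decision-Estimation Coefficient
$$
\mathsf{dec}^{\mathrm c}_\varepsilon=\sup_{\overline M}\ \inf_{\substack{\zeta\in\Delta(\mathcal Z)\\ q\in\Delta(\Pi)}}\ \max_{M\in\mathcal M}\Big\{\mathbb E_{z\sim\zeta}\,\ell(M,z)\ :\ \mathbb E_{\pi\sim q}D\big(M(\pi),\overline M(\pi)\big)\le\varepsilon^2\Big\}.
$$
Here $\overline M$ ranges over all maps from $\Pi$ to states, and an empty maximum is zero. The definition involves no optimization over measurements.

**Theorem 4.1 (Two-sided bound).** *For all $T\ge1$ and $\varepsilon>0$,*
$$
\mathsf{dec}^{\mathrm c}_\varepsilon-4\varepsilon\sqrt T\ \le\ \mathbf{Risk}(T)\ \le\ \mathsf{dec}^{\mathrm c}_\varepsilon+\frac{\beta}{T\varepsilon^2}.
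$$

Let $T(\alpha)$ be the least $T\ge1$ with $\mathbf{Risk}(T)\le\alpha$, and let $n(\alpha)=\inf\{\varepsilon^{-2}:\mathsf{dec}^{\mathrm c}_\varepsilon\le\alpha\}$. For $0<\eta<\alpha$, the theorem gives
$$
\frac{\eta^2}{16}\,n(\alpha+\eta)\le T(\alpha)\le\frac{\beta}{\eta}\,n(\alpha-\eta)+1 .
$$
When $\ell$ indicates failure at a task, this determines the sample complexity up to a factor $O(\log m)$ and a constant change in the failure probability.

The lower bound uses a change-of-measure inequality that accounts for all joint measurements at once.

**Lemma 4.2.** *Fix a learner and two maps $M,\overline M$, with corresponding expectations $\mathbb E$ and $\overline{\mathbb E}$. Let $b=\overline{\mathbb E}\sum_tD(M(\pi_t),\overline M(\pi_t))$. Every $[0,1]$-valued function $\phi$ of the final record satisfies $\mathbb E\phi\ge\overline{\mathbb E}\phi-4\sqrt b$.*

### 4.2 Regret

Suppose that each model has a known reward function $g^M:\Pi\to\mathbb R$, and let $\mathbf{Reg}(T)=\sum_t(\max_\pi g^{M^\star}(\pi)-g^{M^\star}(\pi_t))$. The offset coefficient is
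$$
\mathsf{dec}_\gamma=\sup_{p\in\Delta(\mathcal M)}\min_{q\in\Delta(\Pi)}\max_{M\in\mathcal M}\mathbb E_{\pi\sim q,\ \overline M\sim p}\Big[\max_{\pi'}g^M(\pi')-g^M(\pi)-\gamma D\big(\overline M(\pi),M(\pi)\big)\Big].
$$

We also consider contextual bandits. The learner sees a context $c_t$, which may depend on its past actions, chooses $a_t\in[K]$, and receives one copy of $f^\star(c_t,a_t)$. It earns the unobserved reward $g(c_t,a_t,f^\star(c_t,a_t))$, where $g$ is known and is 1-Lipschitz in its last argument for the trace distance. For example, $g$ may measure closeness to a target state named by the context. Regret is taken against the best action for each context.

**Theorem 4.3 (Regret bounds).** *For every $\gamma>0$, some learner has $\mathbb E[\mathbf{Reg}(T)]\le T\,\mathsf{dec}_\gamma+\gamma\beta$. For contextual bandits, some learner has expected regret at most $\sqrt{8KT\beta}$.*

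## 5 Discussion

For finite classes, the disturbance caused by measurement costs only a constant factor in the worst-case online estimation error. We close with three questions that our results leave open.

**Memory and computation.** Our learner stores every register and measures them jointly. How many qubits of memory does the optimal rate require, and which classes admit efficient learners?

**Trace-distance misspecification.** Theorem 3.1 is an oracle inequality for $D$. It does not imply a constant-factor oracle inequality for the trace distance.

**Coherent interaction.** Our covariates and experiments are classical. Lemma 4.2 does not cover queries in superposition, or inputs entangled with the learner's memory.

## References

- S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak. Online learning of quantum states. NeurIPS, 2018.
- S. Aaronson, G. Rothblum. Gentle measurement of quantum states and differential privacy. STOC, 2019.
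- K. Audenaert, M. Nussbaum, A. Szkoła, F. Verstraete. Asymptotic error rates in quantum hypothesis testing. *Comm. Math. Phys.*, 2008.
- C. Bădescu, R. O'Donnell. Improved quantum data analysis. STOC, 2021.
- Y. Baraud, L. Birgé. Rho-estimators revisited: General theory and applications. *Ann. Statist.*, 2018.
- R. Bhatia. *Positive Definite Matrices*. Princeton, 2007.
- S. Brahmachari, J. Lumbreras, M. Tomamichel. Quantum contextual bandits and recommender systems for quantum data. arXiv:2301.13524, 2023.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. NeurIPS, 2024.
- S. Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. FOCS, 2021.
- S. Chen, R. O'Donnell, A. Pelecanos, J. Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.
- K.-M. Chung, H.-H. Lin. Sample efficient algorithms for learning quantum channels in PAC model and the approximate state discrimination problem. TQC, 2021.
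- K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci.*, 1953.
- M. Fanizza, Y. Quek, M. Rosati. Learning quantum processes without input control. *PRX Quantum*, 2024.
- D. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT, 2023.
- D. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- D. Foster, A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.
- R. Frank, E. Lieb. Monotonicity of a relative Rényi entropy. *J. Math. Phys.*, 2013.
- M. Glasgow, A. Rakhlin. Tight bounds for γ-regret via the decision-estimation coefficient. Preprint, 2023.
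- S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Pretty good shadow tomography. arXiv:2610.06781, 2026.
- A. Harrow, A. Winter. How many copies are needed for state discrimination? *IEEE Trans. Inf. Theory*, 2012.
- T. Hiroka, M.-H. Hsieh, Y. Shirakawa. Universal inductive inference of quantum states. arXiv:2609.36912, 2026.
- H.-Y. Huang, R. Kueng, J. Preskill. Information-theoretic bounds on quantum advantage in machine learning. *Phys. Rev. Lett.*, 2021.
- F. G. Jeronimo, Q. Huang, L. Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345, 2026.
- J. Lumbreras, E. Haapasalo, M. Tomamichel. Multi-armed quantum bandits. *Quantum*, 2022.
- M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr, M. Tomamichel. On quantum Rényi entropies. *J. Math. Phys.*, 2013.
- S. Personick. Application of quantum estimation theory to analog communication over quantum channels. *IEEE Trans. Inf. Theory*, 1971.
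- G. Pisier. Non-commutative vector valued $L_p$-spaces and completely $p$-summing maps. *Astérisque*, 1998.
- A. Raza, M. Caro, J. Eisert, S. Khatri. Online learning of quantum processes. Preprint, 2024.
- M. Wilde, A. Winter, D. Yang. Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched Rényi relative entropy. *Comm. Math. Phys.*, 2014.
- Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## Appendix A: Additional Related Work

**Offline-to-online conversion.** Foster et al. (2024) turn estimators with in-sample error $\beta_{\mathsf{Off}}$ on every prefix into an online estimator with error $O((\beta_{\mathsf{Off}}+1)\log m)$. An offline quantum estimator does not supply such a sequence, because running it on one prefix may destroy that prefix. Moreover, $\beta_{\mathsf{Off}}\asymp\log m$ would give only $O(\log^2m)$.

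**Other sequential quantum models.** Online learning of states and processes (Aaronson et al., 2018; Raza et al., 2024) has classical feedback. Online shadow tomography (Aaronson and Rothblum, 2019; Bădescu and O'Donnell, 2021; Chen et al., 2026) reuses quantum data through gentle measurements, but starts from identical copies of one state and predicts given observables. In the quantum bandits of Lumbreras et al. (2022) and Brahmachari et al. (2023), the learner observes one measurement result per round. Hiroka et al. (2026) study inference for possibly correlated sources, where a learner measures a prefix and describes the next system.

**Techniques.** Our potential is built from the sandwiched Rényi divergence of order $2/3$ (Müller-Lennert et al., 2013; Wilde et al., 2014). Its certificate form is a factorization norm of the kind studied by Pisier (1998). The observable in Lemma 3.4 solves the same type of equation as the Bayes estimator of Personick (1971). Passing from a prior to the worst case is standard in state discrimination (Harrow and Winter, 2012) and features in recent work on shadow tomography (Jeronimo et al., 2026; Grewal et al., 2026). For classical offline Hellinger oracle inequalities, see Baraud and Birgé (2018).

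Given Theorem 3.1 and Lemma 4.2, the arguments for Section 4 follow classical ones (Foster et al., 2021, 2023; Chen et al., 2024). Lemma 4.2 plays the role of the one-sided Hellinger chain rule of Foster et al. (2021, 2024). A stopping argument like the one in its proof appears in Glasgow and Rakhlin (2023).

## Appendix B: Technical Tools

We use three published facts.

**Fact 1** (Frank and Lieb, 2013). The function $Q(A,\tau)=\operatorname{Tr}[(\tau^{1/4}A\tau^{1/4})^{2/3}]$ is jointly concave on pairs of positive semidefinite matrices. It does not decrease when the same quantum channel is applied to both arguments.

**Fact 2** (Bhatia, 2007, Section 1.3). For $C,Y\succeq0$, the matrix $\left(\begin{smallmatrix}C&a\\a^\dagger&Y\end{smallmatrix}\right)$ is positive semidefinite if and only if $a=C^{1/2}WY^{1/2}$ for some $W$ with $\|W\|_\infty\le1$.

**Fact 3** (Fan, 1953). Let $\mathcal U$ be a compact convex subset of a finite-dimensional space and let $\mathcal V$ be a convex set. If $\varphi(u,v)$ is continuous and convex in $u$ and concave in $v$, then $\min_u\sup_v\varphi=\sup_v\min_u\varphi$.

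Note that $\|\tau^{1/4}a\|_{4/3}=Q(aa^\dagger,\tau)^{3/4}$. In the definition of $\Psi$, we may therefore replace $A_i^{1/2}$ by any matrix $a_i$ with $a_ia_i^\dagger=A_i$.

**Lemma B.1.** *The potential satisfies $\Psi(cA)=c\Psi(A)$ for $c\ge0$, and has the following properties.*

1. *$\Psi(A+A')\ge\Psi(A)+\Psi(A')$. In particular, $\Psi$ is monotone in the semidefinite order.*
2. *$\Psi(A)\ge\sum_i\operatorname{Tr}A_i$.*
3. *Taking a partial trace does not decrease $\Psi$.*
4. *The map $(a_1,\dots,a_m)\mapsto\Psi(a_1a_1^\dagger,\dots,a_ma_m^\dagger)$ is convex.*

**Proof.** Homogeneity is immediate. For part 1, let $\tau,\tau'$ be maximizers for $A,A'$, and set $n_i=Q(A_i,\tau)^{3/4}$ and $n_i'=Q(A_i',\tau')^{3/4}$. The function $Q$ is concave and jointly homogeneous of degree one, hence superadditive. It has degree $1/3$ in its second argument. For $\lambda,\lambda'\ge0$ with $\lambda+\lambda'=1$, this gives
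$$
Q(A_i+A_i',\lambda\tau+\lambda'\tau')^{3/4}\ge\big(\lambda^{1/3}n_i^{4/3}+\lambda'^{1/3}n_i'^{4/3}\big)^{3/4}\ge\sqrt\lambda\,n_i+\sqrt{\lambda'}\,n_i',
$$
where the last step is Hölder's inequality with exponents $4/3$ and $4$. Sum over $i$ and take $(\lambda,\lambda')$ proportional to $(\Psi(A),\Psi(A'))$.

By part 1, it suffices to prove part 2 when only one $A_i$ is nonzero. In that case, take $\tau=A_i/\operatorname{Tr}A_i$. Part 3 follows from Fact 1. For part 4, the square root of the map is a maximum of seminorms. ∎

**Lemma B.2.** *Every certificate for $A$ satisfies $\Psi(A)\le\|\sum_iC_i\|_2\sum_i\|Y_i\|_2$. If $\Psi(A)=1$, a balanced certificate exists.*

**Proof.** By Fact 2 and Hölder's inequality,
$$
\|\tau^{1/4}a_i\|_{4/3}\le\|\tau^{1/4}C_i^{1/2}\|_2\,\|Y_i^{1/2}\|_4=\big(\operatorname{Tr}(\sqrt\tau\,C_i)\,\|Y_i\|_2\big)^{1/2}.
$$
Summing over $i$, applying Cauchy–Schwarz and using $\|\sqrt\tau\|_2=1$ proves the first claim.

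Now let $\Psi(A)=1$ and fix $a_i=A_i^{1/2}$. The certificates with these factors form a nonempty closed convex set. On this set, $G=\frac12(\|\sum_iC_i\|_2+\sum_i\|Y_i\|_2)$ has compact sublevel sets, so it attains its minimum. By Fact 3,
$$
\min G=\max_{R\succeq0,\ \|R\|_2\le1}\ \sum_i\inf_{C_i,Y_i}\tfrac12\big(\operatorname{Tr}(RC_i)+\|Y_i\|_2\big).
$$
Fix $R$ and $i$, and put $N=a_i^\dagger Ra_i$. For $s,\epsilon>0$, the pair $Y_i=s(N+\epsilon I)^{1/3}$, $C_i=a_iY_i^{-1}a_i^\dagger$ is feasible. As $\epsilon\to0$, its value tends to
$$
\tfrac12\big(s^{-1}\operatorname{Tr}N^{2/3}+s\,(\operatorname{Tr}N^{2/3})^{1/2}\big).
$$
The infimum over $s$ is $(\operatorname{Tr}N^{2/3})^{3/4}=\|R^{1/2}a_i\|_{4/3}$. Since $\operatorname{Tr}R^2\le1$, we obtain $\min G\le\sqrt{\Psi(A)}=1$.

By the first claim, the product of the two terms of $G$ is at least one. Both terms therefore equal one at a minimizer. Finally, replacing one pair $(C_i,Y_i)$ by $(sC_i,Y_i/s)$ preserves feasibility. The derivative of $G$ at $s=1$ must vanish, which gives $\operatorname{Tr}(C_iS)=\|Y_i\|_2$. ∎

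## Appendix C: Proofs from Section 3

### C.1 Proof of Lemma 3.4

By homogeneity, assume $\Psi(A)=1$. Let $\theta$ violate the mixing condition. Write $S_\theta=\sum_i\theta_iC_i$ and $v=\sum_i\mu_i\theta_i^2$, so that
$$
\|S_\theta\|_2^2>\tfrac23v+\xi,\qquad\operatorname{Tr}(S_\theta S)=\sum_i\mu_i\theta_i=0,\qquad-2S\preceq S_\theta\preceq2S.
$$

**The observable.** Define $\Theta=2\int_0^\infty e^{-yS}S_\theta e^{-yS}\,dy$ on the support of $S$, and set it to zero elsewhere. Then $\Theta$ is Hermitian and $\Theta S+S\Theta=2S_\theta$. The bounds on $S_\theta$ give $\|\Theta\|_\infty\le2$, and hence $\|S_\theta\|_2\le2$. Moreover,
$$
\operatorname{Tr}(\Theta S^2)=0,\qquad\operatorname{Tr}\big(\Theta(SS_\theta+S_\theta S)\big)=2\|S_\theta\|_2^2,\qquad\operatorname{Tr}(\Theta S\Theta S)\le\|S_\theta\|_2^2.\tag{3}
$$
The equalities follow by cyclicity of the trace. The inequality follows by writing both sides in an eigenbasis of $S$ and using $\lambda\lambda'\le(\lambda+\lambda')^2/4$.

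**A certificate after the measurement.** For $|s|\le1/4$, let $J_s=(I+s\Theta)^{1/2}$ and $u_i=1-s\theta_i/2$. Conjugate the $i$th block matrix by $\operatorname{diag}(u_i^{1/2}J_s,\,u_i^{-1/2}I)$. This shows that the pairs $(u_iJ_sC_iJ_s,\ Y_i/u_i)$ form a certificate for $J_sAJ_s$. With $B=S-\frac s2S_\theta$, Lemma B.2 gives
$$
\Psi(J_sAJ_s)^2\le\Big(\sum_i\frac{\mu_i}{u_i}\Big)^2\Big(\operatorname{Tr}B^2+2s\operatorname{Tr}(\Theta B^2)+s^2\operatorname{Tr}(\Theta B\Theta B)\Big).
$$
The first factor is $1+\frac12s^2v+O(|s|^3)$. By (3), the second is at most
$$
1+\big(\tfrac14-2+1\big)s^2\|S_\theta\|_2^2+O(|s|^3).
$$
The implied constants are absolute, since $\|\theta\|_\infty$, $\|\Theta\|_\infty$, $\|S\|_2$ and $\|S_\theta\|_2$ are all at most 2. Thus
$$
\Psi(J_sAJ_s)^2\le1-\tfrac34s^2\big(\|S_\theta\|_2^2-\tfrac23v\big)+O(|s|^3)\le1-\tfrac34\xi s^2+O(|s|^3).
$$
Take $s$ to be a sufficiently small absolute multiple of $\xi$. Then $\Psi(J_{\pm s}AJ_{\pm s})\le1-c(\xi)$ for both signs. The operators $K_\pm=J_{\pm s}/\sqrt2$ satisfy $K_+^2+K_-^2=I$, and homogeneity completes the proof. ∎

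### C.2 Proof of Lemma 3.5

Tracing out the new register takes $A_i^{(j)}$ to a matrix that is at most $e^{1/25}A_i$. The first claim follows from parts 1 and 3 of Lemma B.1.

For the second claim, assume $\Psi(A)=1$. Define
$$
R=\sum_i\mu_i\sqrt{\rho_i},\qquad V=1-\|R\|_2^2=\sum_i\mu_i\|\sqrt{\rho_i}-R\|_2^2=\sum_{i,l}\mu_i\mu_lD(\rho_i,\rho_l).
$$
The chosen index satisfies $\sum_i\mu_iD(\rho_i,\rho_j)\le V$. Put $w_i=e^{D(\rho_i,\rho_j)/25}$ and $\bar w=\sum_i\mu_iw_i$. Since $e^{y/25}\le1+y/24$ on $[0,1]$, we have $\bar w\le1+V/24$.

**Step 1: Outcomes that follow the models.** The pairs $(C_i,w_iY_i)$ form a certificate for $(w_iA_i)_i$. Tensoring the $i$th block matrix with $\sqrt{\rho_i}$ gives a certificate for $(w_iA_i\otimes\rho_i)_i$. As $\|\sqrt{\rho_i}\|_2=1$, we get
$$
\Psi\big((w_iA_i)_i\big)\le\bar w,\qquad\Psi\big((w_iA_i\otimes\rho_i)_i\big)\le\bar w\,\Big\|\sum_iC_i\otimes\sqrt{\rho_i}\Big\|_2.\tag{4}
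$$
Expand $\sqrt{\rho_i}-R=\sum_l\theta_i^{(l)}e_l$ using at most $m$ orthonormal Hermitian matrices $e_l$. Each vector $\theta^{(l)}$ lies in $[-2,2]^m$ and has mean zero under $\mu$. In the notation of Section C.1,
$$
\sum_iC_i\otimes\sqrt{\rho_i}=S\otimes R+\sum_lS_{\theta^{(l)}}\otimes e_l .
$$
The terms on the right are mutually orthogonal, because $\operatorname{Tr}(SS_{\theta^{(l)}})=0$. The mixing condition therefore gives
$$
\Big\|\sum_iC_i\otimes\sqrt{\rho_i}\Big\|_2^2\le(1-V)+\tfrac23V+m\xi=1-\tfrac V3+m\xi.\tag{5}
$$

**Step 2: Arbitrary outcomes.** Fix $i$ and $\omega$, and write $y=D(\rho_i,\sigma_\omega)$ and $r=r_{i\omega}=e^{-y/2}$. Since $y\le2\sinh(y/2)=r^{-1}-r$ and $r\le1$,
$$
\big\|r\sqrt{\sigma_\omega}-\tfrac14\sqrt{\rho_i}\big\|_2^2=r^2-\tfrac r2+\tfrac{ry}2+\tfrac1{16}\le\tfrac{r^2-r}2+\tfrac9{16}\le\tfrac9{16}.
$$
Hence there is a Hermitian matrix $h_{i\omega}$ with $\|h_{i\omega}\|_2\le1$ and
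$$
r_{i\omega}\sqrt{\sigma_\omega}=\tfrac14\sqrt{\rho_i}+\tfrac34h_{i\omega}.
$$
Form two block rows, with blocks indexed by $\omega$:
$$
b_i=\sqrt{w_i}\,\big[A_{i\omega}^{1/2}\otimes\sqrt{\rho_i}\big]_\omega,\qquad b_i'=\sqrt{w_i}\,\big[A_{i\omega}^{1/2}\otimes h_{i\omega}\big]_\omega .
$$
Then $a_i=\frac14b_i+\frac34b_i'$ satisfies $a_ia_i^\dagger=A_i^{(j)}$. Also, $b_ib_i^\dagger=w_iA_i\otimes\rho_i$, and the partial trace of $b_i'b_i'^\dagger$ over the new register is at most $w_iA_i$. Parts 4, 3 and 1 of Lemma B.1 give
$$
\Psi(A^{(j)})\le\tfrac14\Psi\big((w_iA_i\otimes\rho_i)_i\big)+\tfrac34\Psi\big((w_iA_i)_i\big).
$$
Using (4), (5) and $\sqrt{1+y}\le1+y/2$, we conclude that
$$
\Psi(A^{(j)})\le\Big(1+\frac V{24}\Big)\Big(1-\frac V{24}+\frac{m\xi}8\Big)\le1+m\xi.\qquad∎
$$

### C.3 Proof of Theorem 3.3

Conditioning on nature's randomness, we may assume that its strategy $\omega$ is deterministic. It then maps each sequence $j_{1:t-1}$ to a pair $(x_t,\sigma_t)$. Let $U(\omega)$ denote the left side of the theorem. In Steps 1 and 2, we assume that $\mathcal X$ is finite.

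**Step 1: A known prior.** Let $\nu$ be a finitely supported prior on strategies. For a record $h$, let $\varrho_\omega(h)$ be the unnormalized memory state under $\omega$, whose trace is the probability of $h$. Let $G_{i\omega}(h)$ be the value of $\widehat L_i/25-L_i$ over the completed rounds. Set
$$
A_{i\omega}(h)=\nu(\omega)\,e^{G_{i\omega}(h)}\varrho_\omega(h),\qquad A_i(h)=\sum_\omega A_{i\omega}(h).
$$
A predictor that knows $\nu$ can compute these matrices. Let $Z_t$ be the sum of $\Psi(A(h))$ over all records at the end of round $t$. The memory is initially trivial, so each $A_i$ is the scalar 1 and $Z_0=m^2$. Round $t$ has three stages.

- *The covariate is revealed.* Given $h$, each $\omega$ prescribes one covariate, so $\sum_xA(h,x)=A(h)$. By Lemma B.1(1), the total potential does not increase.
- *The predictor measures.* While the current tuple is not $\xi$-mixing, and at most $k$ times, it applies Lemma 3.4. Result $\pm$ replaces each $A_{i\omega}$ by $K_\pm A_{i\omega}K_\pm$. Again the total potential does not increase. By induction, the records that undergo $k$ measurements have total potential at most $(1-c(\xi))^kZ_{t-1}$. All other records end with a $\xi$-mixing tuple.
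- *The predictor names an index and stores the outcome.* It chooses $j_t$ as in Lemma 3.5, with $\rho_i=f_i(x_t)$; if $A=0$, it chooses arbitrarily. The new tuple is exactly $A^{(j_t)}$.

Applying the two claims of Lemma 3.5 to the two kinds of records gives
$$
Z_t\le\big(1+m\xi+2(1-c(\xi))^k\big)Z_{t-1}.
$$
By Lemma B.1(2), $\mathbb E_{\omega\sim\nu}U(\omega)=\sum_h\sum_i\operatorname{Tr}A_i(h)\le Z_T$. Taking $\xi$ small and then $k$ large shows that the infimum of $\mathbb E_\nu U$ over predictors is at most $m^2$.

**Step 2: Removing the prior.** Fix a predictor and sequences $x=x_{1:T}$ and $j=j_{1:T}$. For a complete record $h$, let $K_h$ be the ordered product of its measurement operators, each extended by the identity to the registers that have not yet arrived. Let $E(j\mid x)$ be the sum of $K_h^\dagger K_h$ over all records with covariates $x$ and predictions $j$. Then $0\preceq E(j\mid x)\preceq I$. Against $\omega$, the probability of $j$ is
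$$
\operatorname{Tr}\big[E(j\mid x)\,(\sigma_1\otimes\dots\otimes\sigma_T)\big],
$$
where $x$ and $\sigma_{1:T}$ are the choices that $\omega$ makes along $j$.

Thus $U(\omega)$ is a linear function of the finite family $E$, with coefficients bounded uniformly in $\omega$. The set of realizable families is bounded. It is convex because a predictor may begin with a coin toss. Apply Fact 3 to its closure and to the convex set of finitely supported priors. By Step 1, some point of the closure has $\sup_\omega U(\omega)\le m^2$. Since the coefficients are uniformly bounded, a nearby realizable family has $\sup_\omega U(\omega)\le\frac32m^2$.

**Step 3: General covariates.** The list $(\sqrt{f_i(x)})_{i\le m}$ ranges over a bounded subset of a finite-dimensional space. Partition $\mathcal X$ into finitely many cells, on each of which every $\sqrt{f_i(x)}$ varies by at most $1/(8T)$ in $\|\cdot\|_2$. Run the predictor from Step 2 on representatives of the cells. Replacing a covariate by its representative changes a term of $L_i$ by at most $1/(8T)$, and a term of $\widehat L_i$ by at most $1/(4T)$. Each exponent therefore changes by at most $1/4$, and $\frac32e^{1/4}<2$. ∎

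**Remark.** To analyze Algorithm 1, fix a deterministic rule for the covariates, and let $\omega\in[m]$ send the states $f_\omega(x_t)$. Repeat Step 1 with $\nu(\omega)$ replaced by $\mathbb 1\{\omega=i\}$. The resulting tuples are those of Algorithm 1, which does not need to know the rule. For small $\xi$ and large $k$, this gives $\mathbb E\,e^{\widehat L_i/25}\le2m^2$ when $f^\star=f_i$, without Steps 2 and 3.

### C.4 Proof of Theorem 3.1

Run the predictor from Theorem 3.3. Set $\ell_t(i)=D(f_i(x_t),f_{j_t}(x_t))$ and announce $p_t(i)\propto\exp(-\sum_{s<t}\ell_s(i))$. The distribution $p_t$ depends only on earlier covariates and predictions. Hence any strategy of nature in Protocol 1 is also a strategy in the prediction game.

Let $\Lambda=\log(2m^2/\delta)$. By Markov's inequality, with probability at least $1-\delta$,
$$
\widehat L_i\le25(L_i+\Lambda)\qquad\text{for all }i.\tag{6}
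$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, the total weight is multiplied by at most $\exp(-\frac12\langle p_t,\ell_t\rangle)$ in round $t$. It starts at $m$ and ends at no less than $e^{-\widehat L_i}$, so $\sum_t\langle p_t,\ell_t\rangle\le2\widehat L_i+2\log m$ for every $i$.

Apply (1) to the path $f(x_t),\,f_{j_t}(x_t),\,f_i(x_t),\,\sigma_t$. On the event (6),
$$
\mathbf{Est}(T)\le3\Big(\sum_t\langle p_t,\ell_t\rangle+\widehat L_i+L_i\Big)\le9\widehat L_i+3L_i+6\log m\le228(L_i+\Lambda).
$$
Minimizing over $i$ proves the first claim. When $\mathbf{Opt}(T)=0$, integrating the tail gives $\mathbb E[\mathbf{Est}(T)]\le228(\log(2m^2)+1)\le\beta$. ∎

### C.5 Proof of Proposition 3.2

**Part 1.** Let $\mathcal F$ consist of all maps from $[k]$ to two orthogonal pure states. Draw $f^\star$ uniformly and present $x_t=t$ for $t\le k$. In each such round $f^\star(x_t)$ is independent of $p_t$, so the expected error is $1/2$.

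**Part 2.** Take a single covariate and the states $\operatorname{diag}(\frac12,\frac12,0)$ and $\operatorname{diag}(\frac12,0,\frac12)$, which have $D=1/2$. Nature can prepare either state by drawing a random basis vector. Under both models, the first $k$ draws all equal the first basis vector with probability $2^{-k}$. Given this event, $p_{1:k}$ has the same law under both models, and its errors against the two sum to $k/2$. Against one of the models, the error is therefore at least $k/4$ with conditional probability at least $1/2$.

**Part 3.** Take $d=2^k$, a single covariate, and the states $\rho_P=(I+P/2)/d$ for the $m=d^2-1$ nonidentity Pauli matrices $P$. Any two of these have $D=(2-\sqrt3)/4>1/15$. Consider the first $n=\min\{T,d\}$ rounds. Let $\mathbb P_P$ and $\mathbb P_0$ be the laws of the record when the outcomes are $\rho_P$ and $I/d$, respectively.

A measurement result with operator $K$ has likelihood ratio $1+y$, where $y=\frac12\operatorname{Tr}(P\tau)$ and $\tau=K^\dagger K/\operatorname{Tr}(K^\dagger K)$. Under $\mathbb P_0$, the variable $y$ has conditional mean zero. We have $-\log(1+y)\le-y+y^2$ for $|y|\le\frac12$, and $\sum_{P\ne I}\operatorname{Tr}(P\tau)^2\le d-1$. The chain rule then gives
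$$
\frac1m\sum_P\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_P)\le\frac n{4(d+1)}\le\frac14 .
$$
By the Pinsker and Jensen inequalities, $\frac1m\sum_P\mathbb E_P[p_t(P)]\le\frac1m+\sqrt{1/8}\le0.7$ for $t\le n$. Each of these rounds has average error at least $0.3/15=1/50$. ∎

### C.6 Proofs of the Corollaries

**Proof of Corollary 3.6.** Apply Theorem 3.1 to the cover, using $x_{1:t}$ as the covariate in round $t$. An element $g$ of the cover gives the estimator $x\mapsto g(x_{1:t-1},x)$. By (1), the best element has cumulative error at most $2\,\mathbf{Opt}(T)+2T\varepsilon^2$. ∎

**Proof of Corollary 3.7.** Run the predictor and return $\hat f=f_l$, where $l$ minimizes $\widehat L_l$. Let $f_i$ minimize $R$. On the event (6), inequality (1) gives
$$
L_l\le3(\widehat L_l+\widehat L_i+L_i)\le153L_i+150\Lambda.
$$
Any random variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ and $\mathbb Ee^X\le e^{2\mathbb EX}$. By Markov's inequality and a union bound, with probability at least $1-2\delta$ we have $TR(f_{l'})\le2L_{l'}+2\Lambda$ for all $l'$, and $L_i\le2TR(f_i)+\Lambda$. Together these give $TR(\hat f)\le612\,TR(f_i)+608\Lambda$. ∎

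## Appendix D: Proofs from Section 4

### D.1 Proof of Lemma 4.2

Write $D_t=D(M(\pi_t),\overline M(\pi_t))$ and $X=\sum_tD_t$. Define a hybrid environment that delivers $M(\pi_t)$ in round $t$ if $D_1+\dots+D_t\le1$, and $\overline M(\pi_t)$ otherwise. Let $D_t'$ equal $D_t$ in the first case and zero in the second. Then $X'=\sum_tD_t'\le\min\{X,1\}$. Let $\mathbb P$, $\mathbb P'$ and $\overline{\mathbb P}$ be the laws of the record under $M$, the hybrid, and $\overline M$.

Purify each delivered state $\rho$ by viewing $\sqrt\rho$ as a unit vector in $\mathbb C^d\otimes\mathbb C^d$, with the second factor hidden from the learner. The purifications of $\rho$ and $\sigma$ have inner product $1-D(\rho,\sigma)$. For a record $h$, let $v_h'$ and $\bar v_h$ be the unnormalized joint vectors of the memory and the hidden registers, under the hybrid and under $\overline M$. Their squared norms are $\mathbb P'(h)$ and $\overline{\mathbb P}(h)$.

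The sum $\sum_h\langle\bar v_h,v_h'\rangle$ starts at one. Measurements leave it unchanged, because $\sum_yK_y^\dagger K_y=I$. The delivery in round $t$ multiplies the term for $h$ by $1-D_t'$. Let $\kappa$ be one minus the real part of the final sum. Applying Cauchy–Schwarz twice,
$$
\kappa\le\sum_t\sum_hD_t'\sqrt{\overline{\mathbb P}(h)\,\mathbb P'(h)}\le\sqrt{\overline{\mathbb E}X'\cdot\mathbb E'X'},
$$
where the inner sum is over records just before the delivery in round $t$. Summing instead over complete records,
$$
H^2:=\sum_h\Big(\sqrt{\mathbb P'(h)}-\sqrt{\overline{\mathbb P}(h)}\Big)^2\le\sum_h\|v_h'-\bar v_h\|^2=2\kappa.
$$
Since $X'\le1$ and $\mathbb P'\le2\overline{\mathbb P}+2(\sqrt{\mathbb P'}-\sqrt{\overline{\mathbb P}})^2$ pointwise, we have $\mathbb E'X'\le2b+4\kappa$. Therefore $\kappa^2\le b(2b+4\kappa)$, which gives $\kappa\le(2+\sqrt6)b\le\frac92b$. The total variation distance between $\mathbb P'$ and $\overline{\mathbb P}$ is at most $H\le3\sqrt b$.

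Finally, $\mathbb P$ and $\mathbb P'$ agree on records with $X\le1$, and $\overline{\mathbb P}(X>1)\le\min\{1,b\}\le\sqrt b$. Hence
$$
\mathbb E\phi\ge\mathbb E'\big[\phi\,\mathbb 1\{X\le1\}\big]\ge\overline{\mathbb E}\big[\phi\,\mathbb 1\{X\le1\}\big]-3\sqrt b\ge\overline{\mathbb E}\phi-4\sqrt b.\qquad∎
$$

### D.2 Proof of Theorem 4.1

**Lower bound.** Fix a learner and a map $\overline M$. Under $\overline M$, let $\zeta$ be the law of the answer and let $q$ be the average of the laws of $\pi_1,\dots,\pi_T$. Any $M\in\mathcal M$ that meets the constraint for $q$ has $b\le T\varepsilon^2$. By Lemma 4.2, the learner's expected loss under $M$ is at least $\mathbb E_{z\sim\zeta}\,\ell(M,z)-4\varepsilon\sqrt T$. Maximize over such $M$, and then take the supremum over $\overline M$. If no $M$ meets the constraint, the value for that $\overline M$ is zero and there is nothing to prove.

**Upper bound.** Fix $\xi>0$ and run the learner of Theorem 3.1 on $\mathcal M$. In round $t$, let $\overline M_t=\mathbb E_{M\sim p_t}M$. Choose $(\zeta_t,q_t)$ within $\xi$ of the infimum for $\overline M_t$, and draw $\pi_t\sim q_t$. This is a valid strategy for nature in Protocol 1. By convexity of $D$,
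$$
\mathbb E\sum_t\mathbb E_{\pi\sim q_t}D\big(M^\star(\pi),\overline M_t(\pi)\big)\le\beta.
$$
At the end, choose $t$ uniformly and answer $z\sim\zeta_t$. By Markov's inequality, $M^\star$ violates the constraint for that round with probability at most $\beta/(T\varepsilon^2)$. Otherwise the conditional expected loss is at most $\mathsf{dec}^{\mathrm c}_\varepsilon+\xi$. Let $\xi\to0$. ∎

### D.3 Proof of Theorem 4.3

Run the learner of Theorem 3.1, and draw $\pi_t$ from the distribution $q$ that attains the minimum in $\mathsf{dec}_\gamma$ for $p=p_t$. Taking $M=M^\star$ in the definition and summing over rounds gives
$$
\mathbb E[\mathbf{Reg}(T)]\le T\,\mathsf{dec}_\gamma+\gamma\,\mathbb E[\mathbf{Est}(T)]\le T\,\mathsf{dec}_\gamma+\gamma\beta.
$$

For contextual bandits we use inverse gap weighting (Foster and Rakhlin, 2020, 2023). For any $\hat g\in\mathbb R^K$ and $\gamma>0$, it provides $q\in\Delta([K])$ such that every $g'\in\mathbb R^K$ satisfies
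$$
\mathbb E_{a\sim q}\big[\max_{a'}g'(a')-g'(a)\big]\le K/\gamma+\gamma\,\mathbb E_{a\sim q}\big(\hat g(a)-g'(a)\big)^2.
$$
Apply this in round $t$ with $\hat g(a)=\mathbb E_{f\sim p_t}\,g(c_t,a,f(c_t,a))$ and with $g'$ the vector of true rewards. By Jensen's inequality and (2),
$$
(\hat g(a)-g'(a))^2\le2\,\mathbb E_{f\sim p_t}D\big(f(c_t,a),f^\star(c_t,a)\big).
$$
Theorem 3.1, applied with covariates $(c_t,a_t)$, bounds the expected regret by $KT/\gamma+2\gamma\beta$. Choosing $\gamma=\sqrt{KT/(2\beta)}$ gives $\sqrt{8KT\beta}$. ∎
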